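# Robustly Learning Monotone Index Models with Two Outputs: Square-Root and Cube-Root Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zarifis, Diakonikolas and Diakonikolas showed that monotone single-index models with Gaussian inputs can be learned in polynomial time to square loss $O(\mathrm{OPT})+\epsilon$ under adversarial label noise. We show that this guarantee fails as soon as the model has two outputs, and we determine what replaces it. For Lipschitz links that are gradients of convex functions, the best loss at Statistical Query (SQ) complexity $d^{\Theta(m)}$ is $\Theta(\mathrm{OPT}+\sqrt{\mathrm{OPT}}/m)$. A constant-factor approximation therefore costs $d^{\Theta(1/\sqrt\epsilon)}$. In polynomial time, the optimal exponent of $\mathrm{OPT}$ is $1/2$ for all monotone Lipschitz links. For bounded links with orthonormal weights, it is $1/2$ if the link is a gradient and $1/3$ in general. The lower bounds on these exponents hold for SQ algorithms, and for all efficient algorithms under a standard lattice assumption.

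## 1 Introduction

An index model with $k$ outputs is a map $f(x)=\sigma(Wx)$, where $W\in\mathbb R^{k\times d}$ and the link $\sigma:\mathbb R^k\to\mathbb R^k$ are unknown. The link is *monotone* if
$$(\sigma(u)-\sigma(u'))\cdot(u-u')\ge0\qquad\text{for all }u,u'.$$
It is a *gradient link* if $\sigma(u)\in\partial\psi(u)$ for a convex potential $\psi$. Gradient links are monotone, and they include the softmax and Euclidean projections onto convex sets. For $k=1$ both notions mean nondecreasing, and $f$ is a monotone single-index model (SIM). The Isotron learns Lipschitz SIMs of this kind under zero-mean noise [KS09, KKSK11], and [AKK+14] carried the method over to gradient links with several outputs.

We study these models when the labels are arbitrary.

**Problem 1.1 (Robustly Learning Monotone Index Models).** Fix a class $\mathcal C$ of index models with $\|W\|_{\rm op}\le1$. Given samples $(x,y)\in\mathbb R^d\times\mathbb R^k$ with $x\sim\mathcal N(0,I)$, output, with probability at least $2/3$, a hypothesis $h$ whose loss $\mathcal L(h)=\mathbf E|h(x)-y|^2$ is small in terms of $\mathrm{OPT}=\inf_{f\in\mathcal C}\mathcal L(f)$.

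Throughout, a *Lipschitz* link is $1$-Lipschitz with $|\sigma(0)|\le1$. A *bounded* link satisfies $|\sigma|\le1$ and may be discontinuous.

For $k=1$, the first efficient guarantees were $O(\sqrt{\mathrm{OPT}})+\epsilon$ for Lipschitz links [GGKS23] and $\mathrm{poly}(1/a)\,\mathrm{OPT}+\epsilon$ under a lower bound $a$ on the slope [ZWDD24]. The theorem of [WZDD25] improves both to $O(\mathrm{OPT})+\epsilon$, with a universal constant, for every Lipschitz or bounded monotone link. Monotonicity is the only structural property it uses, which suggests the following question:

> *Does monotonicity of the link still give a constant-factor approximation when there is more than one output?*

The answer is no. With two outputs, the two older guarantees have exactly the right form.

For $0\le a\le1/8$, let $\mathcal G_a$ be the class of models with a Lipschitz gradient link whose potential is $a$-strongly convex. Define
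$$\Delta_m(\eta)=\frac1m\min\Big\{\sqrt\eta,\ \frac\eta a\Big\},$$
where the second term is omitted if $a=0$.

**Theorem 1.2 (Optimal Trade-off for Lipschitz Gradient Links).** Fix $k\ge2$. There is $c>0$ such that the following hold.

1. Let $d$ be large, $1\le m\le d^{1/4}$ and $2^{-d^{1/4}}\le\eta\le1/2$. Any SQ algorithm for $\mathcal G_a$ that achieves loss $c\,\Delta_m(\eta)$ whenever $\mathrm{OPT}\le\eta$ needs $2^{d^{1/4}}$ queries or tolerance below $d^{-m/8}$. This holds even if the link is known.
2. For every $m\ge1$, an algorithm with sample and time complexity $d^{O(m)}\mathrm{poly}(1/\epsilon)$ achieves loss $O(\mathrm{OPT}+\Delta_m(\mathrm{OPT}))+\epsilon$.

All our algorithms can be implemented with statistical queries. Hence, for every large constant $C$ and small $\epsilon$, the SQ complexity of achieving $C\cdot\mathrm{OPT}+\epsilon$ over $\mathcal G_0$ is $d^{\Theta(1/\sqrt\epsilon)}$. To see this, take $\eta=\epsilon$ in part 1 and use $\sqrt{\mathrm{OPT}}/m\le\mathrm{OPT}+1/m^2$ in part 2.

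For Lipschitz constant $L$ and weight radius $R$, rescaling turns $\Delta_m(\eta)$ into $\frac1m\min\{LR\sqrt\eta,(L/a)\eta\}$. The Lipschitz constant, the radius and the slope bound, all of which [WZDD25] removed from the approximation ratio, return with a second output.

The theorem of [WZDD25] also covers discontinuous links. For these, the two extensions of monotonicity behave differently.

**Theorem 1.3 (Optimal Exponents).** Fix $k\ge2$, and let $\alpha$ be given by the following table.

| Link | $W$ has orthonormal rows | General $W$ |
|---|:-:|:-:|
| Lipschitz, gradient | $1/2$ | $1/2$ |
| Lipschitz, monotone | $1/2$ | $1/2$ |
| bounded, gradient | $1/2$ | $0$ |
| bounded, monotone | $1/3$ | $0$ |

For every constant $\gamma\in(0,1/6]$:

1. No SQ algorithm with $\mathrm{poly}(d/\epsilon)$ queries of tolerance $1/\mathrm{poly}(d/\epsilon)$ achieves loss $O(\mathrm{OPT}^{\alpha+\gamma}+\mathrm{OPT})+\epsilon$. Under the lattice assumption of Section 2.4, no $\mathrm{poly}(d/\epsilon)$-time algorithm does, even if the hidden constant may be $\mathrm{poly}(d)$.
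2. If $\alpha>0$, an algorithm with $d^2\,\mathrm{poly}(1/\epsilon)$ samples and polynomial running time achieves loss $O(\mathrm{OPT}^{\alpha-\gamma}+\mathrm{OPT})+\epsilon$.

For $k=1$, every entry of the table equals $1$ by [WZDD25]. Our lower bounds allow arbitrary hypotheses. Our algorithms output polynomials, so they are improper.

**Comparison to Prior Work.** Earlier Gaussian lower bounds for monotone activations [DKPZ21, DKR23] exclude loss $\mathrm{OPT}+\epsilon$. By [WZDD25], they cannot be strengthened to exclude all constant factors. Recent work has extended the positive results to an approximation scheme for biased ReLUs [ReLU26] and to classification under log-concave inputs [DKM26, Zhe26]. We know of no earlier result excluding a constant factor for vector-valued monotone links.

The work [DIKR25] relates the learnability of scalar multi-index models to conditional moments along subspaces, and its algorithm for adversarial noise is exponential in $1/\epsilon$. We adopt that viewpoint. Our task is to determine how much a monotone map can hide from such moments, and to attain this limit in time polynomial in $1/\epsilon$.

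Several ingredients come from earlier work:

- The SQ argument is the hidden-direction method of [FGR+17, DKS17], in the form used by [DPLB24].
- Smooth scalar links with many vanishing conditional moments were constructed in [DPLB24]. Lemma 3.2 is a quantitative counterpart, needed for the factor $1/m$.
- Hardness of periodic neurons from Continuous LWE [BRST21] is due to [SZB21]. We embed such a neuron in a monotone link.
- Our spectral step combines the sliced matrix of [WZDD25] with the influence matrix of [DKK+21].

The exponent $1/2$ also has an analytic relative in the Hölder stability of optimal transport maps [Gig11].

### 1.1 Technical Overview

For one output, [WZDD25] show that once their initialization has succeeded, a large loss is witnessed by a comparably large first moment on the slices $\{w\cdot x=\text{const}\}$. This fails for
$$\sigma(z,s)=(z+\tau g(s),\ \tau^2s),$$
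which is monotone whenever $|g'|\le2$. The first output carries an arbitrary function of $s$ with energy of order $\tau^2$. The only trace that monotonicity forces is in the second output, and erasing it costs $\tau^4$. If $g$ is hard to learn, the learner is left with loss of order $\sqrt{\mathrm{OPT}}$.

**Gradient Links and Discontinuous Links.** The map above is not a gradient. If the perturbation also oscillates quickly in $z$, its antiderivative in $z$ is small, and we obtain a convex potential with the same behavior. A non-gradient link can do more. It can confine both the hard function and its trace to a strip of width $\delta$ around a steep rise. Up to logarithmic factors, the hard part then has energy $\delta$ and the trace has energy $\delta^3$.

**Monotone Maps Are Nearly Affine on Slices.** The algorithms rest on a converse. Fix a slice, and let $b$ be the correlation between index and output on it. We compare each point of the slice with two points just off the slice. Monotonicity then traps each output coordinate between two nearly equal affine functions. The squared error is about $Ab$, where $A$ is the slope of the link at a typical point. The exponents follow from the integrability of $A$ and $b$.

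**Finding the Subspace.** We add top eigenvectors of a sliced moment matrix one at a time. A determinant potential shows that $O(k/\gamma)$ rounds suffice, so the nonparametric part of the regression has constant dimension.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $|u|$ for the Euclidean norm, $\|f\|=(\mathbf E|f|^2)^{1/2}$, $\phi$ for the standard Gaussian density, and $\mathrm{he}_j$ for the normalized Hermite polynomials. The orthogonal projector onto $V$ is $P_V$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $k$ and $\gamma$, but on nothing else.

### 2.2 Hermite Expansion Along a Subspace

Given a subspace $V$, write $x=x_V+x^\perp$. Let $f^{[j]}$ be the component of $f$ of Hermite degree exactly $j$ in $x^\perp$, with no restriction on its dependence on $x_V$. In particular, $f^{[0]}=\mathbf E[f\mid x_V]$. When $f$ has square-integrable derivatives,
$$\sum_j j\,\|f^{[j]}\|^2=\mathbf E\|\nabla f(x)P_{V^\perp}\|_F^2.\tag{1}$$
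A derivative along $V^\perp$ lowers the degree in $x^\perp$ by one and preserves the degree in $x_V$. Exchanging $V$ and $V^\perp$ in (1) shows that an $L$-Lipschitz $f$ has squared norm at most $kL^2/D$ on degrees above $D$ in $x_V$.

### 2.3 Slopes of Monotone Links

For a monotone link, $t\mapsto\sigma_i(p+te_i)$ is nondecreasing. Define its *maximal slope*
$$A_i(p)=\sup_{t\ne0}\frac{\sigma_i(p+te_i)-\sigma_i(p)}{t}.$$
Lipschitz links have $A_i\le1$. For bounded links we use the weak-type maximal inequality for measures [Rud87, Theorem 7.4], in the following form.

**Fact 2.1.** Let $\sigma$ be bounded and monotone. On every line parallel to $e_i$, the set $\{A_i>t\}$ has length at most $12/t$. In particular, $\Pr[A_i(Wx)>t]\le12/t$ if $W$ has orthonormal rows.

### 2.4 Models of Hardness

An SQ algorithm with tolerance $\tau_{\rm sq}$ submits functions $q(x,y)\in[-1,1]$ and receives $\mathbf Eq$ up to an adversarial error of $\tau_{\rm sq}$.

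The *lattice assumption* is that no polynomial-time quantum algorithm approximates GapSVP within polynomial factors. We state the hardness of Continuous LWE in our normalization.

**Fact 2.2 ([BRST21]).** Let $x'\sim\mathcal N(0,I_n)$, let $v$ be a hidden uniform unit vector, and let $\beta\in(0,1)$ be inverse polynomial in $n$. Under the lattice assumption, no polynomial-time algorithm can use samples $(x',\xi)$ to distinguish the following cases with constant advantage:

- $\xi=6\sqrt n\,v\cdot x'+\mathcal N(0,\beta^2)\bmod 2\pi$;
- $\xi$ is uniform and independent of $x'$.

## 3 Lower Bounds

This section proves the following statement, which implies both lower bounds of the introduction.

**Theorem 3.1 (Main Lower Bound).** Fix $k\ge2$. Consider one of the following classes, with its function $E(\eta)$.

- **(a)** Gradient links that are both Lipschitz and bounded, with orthonormal weights: $E(\eta)=\sqrt\eta$.
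- **(b)** The class $\mathcal G_a$: $E(\eta)=\min\{\sqrt\eta,\eta/a\}$.
- **(c)** Bounded gradient links, with general weights: $E(\eta)=1/\log(1/\eta)$.
- **(d)** Bounded monotone links, with orthonormal weights: $E(\eta)=\eta^{1/3}/\log(1/\eta)$.

There is $c>0$ such that, under the promise $\mathrm{OPT}\le\eta$:

1. For $d,m,\eta$ as in Theorem 1.2, an SQ algorithm with loss $cE(\eta)/m$ needs $2^{d^{1/4}}$ queries or tolerance below $d^{-m/8}$.
2. Under the lattice assumption, if $\eta=d^{-K}$ for a constant $K\ge1$, no $\mathrm{poly}(d)$-time algorithm achieves loss $cE(\eta)/d$.

Section 3.1 supplies a scalar function that is hard to learn. Section 3.2 hides it in a monotone link, and Section 3.3 gives the reduction.

### 3.1 A Phase That Matches Moments Exactly

For $\omega\ge1$, call $\vartheta\in C^2(\mathbb R)$ an *$\omega$-phase* if $|\vartheta'|\le\omega$ and $|\vartheta''|\le\omega^2$.

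Conditioning a Gaussian $s$ on $\omega s\bmod2\pi$ changes its low moments by $e^{-\Theta(\omega^2)}$. This is detectable when $\omega$ is fixed and $d$ grows. A small deformation of the phase removes the discrepancy entirely.

**Lemma 3.2.** There is an absolute constant $C_0\ge16$ with the following property. For every $m\ge1$ and $\omega_0=C_0\sqrt m$, there is a $2\omega_0$-phase $\vartheta$ such that $\sup_s|\vartheta(s)-\omega_0s|\le1/100$ and, for $s\sim\mathcal N(0,1)$,
$$\mathbf E[\mathrm{he}_j(s)\mid\vartheta(s)\bmod2\pi]=0\qquad(1\le j\le m).$$

The proof is in Appendix A.

### 3.2 Links That Hide a Phase

**Definition 3.3.** A *gadget* for a phase $\vartheta$ consists of a link $\sigma:\mathbb R^2\to\mathbb R^2$, weights $\nu_1,\nu_2\in(0,1]$, and a label map
$$Y(z,\xi)=\big(\mu(z)+\mathrm{Re}(\lambda(z)e^{i\xi}),\ 0\big),$$
where $\mu$ is real, $\lambda$ is complex and $|\lambda|\le1$. For independent standard Gaussians $z,s$, its *cost* and *signal* are
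$$\mathbf E\big|\sigma(\nu_1z,\nu_2s)-Y(z,\vartheta(s))\big|^2\qquad\text{and}\qquad S=\mathbf E|\lambda(z)|^2.$$
Orthonormal weights correspond to $\nu_1=\nu_2=1$.

**Proposition 3.4.** For every $\omega$-phase and every $\eta\in(0,1/2]$, each class in Theorem 3.1 contains a gadget with cost at most $\eta/4$ and signal $S\gtrsim E(\eta)/\omega^2$.

*Proof.* Fix a piecewise polynomial $C^2$ cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $r(t)=\frac14\max\{-2,\min\{t,2\}\}$. Below, $c>0$ is a sufficiently small absolute constant.

**(a)** Let $\tau\in(0,1]$ and $\delta=\tau/\omega$. Define
$$P(z,u)=c\,\delta^2\chi(z)\chi(u)\sin\!\big(z/\delta+\vartheta(u/\tau)\big),\qquad \Psi(z,u)=\int_0^zr+\int_0^ur+P(z,u).$$
The argument of the sine has first partial derivatives at most $1/\delta$ and second partial derivatives at most $1/\delta^2$ in absolute value. Hence $|\nabla P|\le\delta/8$ and $\|\nabla^2P\|_{\rm op}\le1/8$.

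The function $P$ vanishes outside $(-2,2)^2$, and on that square the rest of $\Psi$ has Hessian $I/4$. Thus $\Psi$ is convex, $\nabla\Psi$ is $1$-Lipschitz, and $|\nabla\Psi|\le1$. The same properties hold for $\psi(z,s)=\Psi(z,\tau s)$.

Take $\sigma=\nabla\psi$, $\mu=r$, and
$$\lambda(z)=c\,\delta\,\big(\chi(z)-i\delta\chi'(z)\big)e^{iz/\delta}.$$
Then $|\lambda|\le\delta$, and differentiation gives
$$\sigma_1(z,s)=r(z)+\chi(\tau s)\,\mathrm{Re}(\lambda(z)e^{i\vartheta(s)}),\qquad|\sigma_2(z,s)|\le\tau\Big(\frac{\tau|s|}4+\frac\delta8\Big).\tag{2}$$
The first output differs from $Y_1(z,\vartheta(s))$ by at most $\delta\,\mathbf 1\{|s|>1/\tau\}\le\tau^2|s|$. The cost is therefore at most $2\tau^4$. Since $|\lambda|=c\delta$ on $[-1,1]$, we have $S\gtrsim\tau^2/\omega^2$. Choose $\tau=\tau_0:=(\eta/8)^{1/4}$.

**(b)** Repeat (a) with $r(t)=t/4$ and $\tau=\max\{\tau_0,\sqrt{8a}\}$. Now $\nabla^2\Psi\succeq I/8$ everywhere, so $aI\preceq\nabla\sigma\preceq I$. Put $\nu=\tau_0^2/\tau^2$. Use the link $\nu\sigma(\cdot/\nu)$, the weights $\nu_1=\nu_2=\nu$, and the label map $\nu Y$.

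The bounds on the Jacobian are unchanged, and the cost is at most $2\nu^2\tau^4=\eta/4$. The signal is at least a constant times
$$\frac{\nu^2\tau^2}{\omega^2}=\frac{\tau_0^4}{\tau^2\omega^2}\gtrsim\frac{\min\{\sqrt\eta,\eta/a\}}{\omega^2}.$$

**(c)** Take $\psi$ and $Y$ from (a), with $\tau^{-2}=2\log(16/\eta)$. Put $\nu=\sqrt{\eta/8}$. Use the potential $(p,s)\mapsto\nu\psi(p/\nu,s)$, whose gradient has norm at most $1$, and the weights $(\nu,1)$. The model computes $(\sigma_1(z,s),\nu\sigma_2(z,s))$. By (2), the cost is at most $\Pr[|s|>1/\tau]+\nu^2\le\eta/4$. The signal is still $\gtrsim\tau^2/\omega^2$.

**(d)** Let $\delta=(\eta/16)^{1/3}$ and $\Gamma^2=2\log(32/\eta)$. Let $r_1$ be the continuous function that vanishes on $[-1,1]$, has slope $1/4$ for $1<|u|<2$, and has slope zero elsewhere. Define
$$F(p,u)=r(p)+\frac c{\omega\Gamma}\chi(p)^2\chi(u)\cos\vartheta(\Gamma u),\qquad G(p,u)=r_1(u)+c\,\chi(p)^2\,u\chi(u).$$
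The map $(F,G)$ is Lipschitz continuous and has norm at most $1$. Outside $[-2,2]^2$, its Jacobian is diagonal and nonnegative. Almost everywhere inside,
$$\partial_pF\ge\tfrac18,\qquad\partial_uG\ge c\,\chi(p)^2,\qquad|\partial_uF|+|\partial_pG|\le C_1c\,\chi(p),$$
where $C_1$ depends only on $\chi$. For small $c$ these bounds give $(\partial_uF+\partial_pG)^2\le4\,\partial_pF\,\partial_uG$. The symmetric part of the Jacobian is thus positive semidefinite almost everywhere, so $(F,G)$ is monotone.

Set
$$\sigma(z,s)=\Big(F\big(\tfrac z\delta,\tfrac s\Gamma\big),\ \tfrac\delta\Gamma\,G\big(\tfrac z\delta,\tfrac s\Gamma\big)\Big).$$
This link is bounded. It is monotone because its monotonicity pairing is $\delta$ times that of $(F,G)$.

Take $\mu(z)=r(z/\delta)$ and $\lambda(z)=\frac c{\omega\Gamma}\chi(z/\delta)^2$. When $|s|\le\Gamma$, the first output equals $Y_1(z,\vartheta(s))$, and $|\sigma_2|\le\delta\,\mathbf 1\{|z|\le2\delta\}$. The cost is therefore at most $2\delta^3+2\Pr[|s|>\Gamma]\le\eta/4$. The signal is $\gtrsim\delta/(\omega\Gamma)^2$. ∎

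### 3.3 Proof of Theorem 3.1

It suffices to treat $k=2$. For larger $k$, append indices that read further known coordinates of $x$. Give them noiseless outputs, equal to $a$ times the index in case (b) and to zero otherwise.

**The reduction.** Let $n=d-1$ and fix a gadget from Proposition 3.4. Given a pair $(x',\xi)$ with $x'\sim\mathcal N(0,I_n)$, draw an independent Gaussian $z$ and form
$$x=(z,x'),\qquad y=Y(z,\xi).$$
Suppose that, for a unit vector $v$, the circular distance from $\xi$ to $\vartheta(v\cdot x')$ has second moment at most $\eta/4$. The map $Y$ is $1$-Lipschitz in $\xi$. Hence the model with link $\sigma$ and rows $\nu_1e_1$, $\nu_2(0,v)$ shows that $\mathrm{OPT}\le\eta$. The link does not depend on $v$.

Given a hypothesis $h$, let $\tilde h(x)$ be $h_1(x)-\mu(z)$ clipped to $[-|\lambda(z)|,|\lambda(z)|]$. Define
$$\ell_h=\big(\tilde h(x)-\mathrm{Re}(\lambda(z)e^{i\xi})\big)^2.$$
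Then $\ell_h\le4|\lambda(z)|^2$ and $\mathbf E\ell_h\le\mathcal L(h)$. On the other hand, suppose that $\xi$ is independent of $x'$ and $\mathrm{Var}[\cos(t+\xi)]\ge1/3$ for all $t$. Conditioning on $x$ then gives
$$\mathbf E\ell_h\ge S/3\qquad\text{for every }h.\tag{3}$$
So a hypothesis of loss $S/6$ distinguishes the two situations.

**Part 2.** Take $\vartheta(s)=6\sqrt n\,s$, so that $S\gtrsim E(\eta)/d$. Apply the reduction to the samples of Fact 2.2 with $\beta^2=\eta/4$. Run the learner, and estimate $\mathbf E\ell_h$ within $S/20$ on polynomially many fresh samples. If the learner achieves loss $S/6$, this test distinguishes the two cases by (3), contradicting Fact 2.2.

**Part 1.** Take $\vartheta$ from Lemma 3.2, so that $S\gtrsim E(\eta)/m$. Let $J=\lceil10^3/\sqrt\eta\rceil$. Let $\mathsf P_v$ be the law of $(x',\xi)$ when $\xi$ is $\vartheta(v\cdot x')\bmod2\pi$, rounded down to a multiple of $2\pi/J$. The rounding error is small enough to give $\mathrm{OPT}\le\eta$.

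Let $\mathsf P_0$ be the product of the two marginals of $\mathsf P_v$. The variable $\xi$ is within circular distance $1/50$ of $\omega_0s$ for a standard Gaussian $s$. Also,
$$\mathrm{Var}[\cos(t+\omega_0s)]\ge\tfrac12-2e^{-\omega_0^2}.$$
Hence (3) holds under $\mathsf P_0$.

The likelihood ratio $L_v=d\mathsf P_v/d\mathsf P_0$ satisfies $\mathbf E_0L_v^2=J$. Its Hermite expansion is
$$L_v=\sum_j\zeta_j(\xi)\,\mathrm{he}_j(v\cdot x'),\qquad\zeta_j(\xi)=\mathbf E_v[\mathrm{he}_j(v\cdot x')\mid\xi].$$
The functions $\zeta_j$ do not depend on $v$ and satisfy $\mathbf E\zeta_j^2\le1$. By Lemma 3.2, they vanish for $1\le j\le m$. Therefore, when $|v\cdot v'|\le1/2$,
$$\big|\mathbf E_0(L_v-1)(L_{v'}-1)\big|\le\sum_{j>m}|v\cdot v'|^j\le2|v\cdot v'|^{m+1}.$$

Random unit vectors satisfy $\Pr[|v\cdot v'|>t]\le2e^{-nt^2/2}$. Thus there is a set $\mathcal V$ of $\lfloor e^{\sqrt n/4}\rfloor$ unit vectors with pairwise $|v\cdot v'|\le n^{-1/4}$. Put $\tau_{\rm sq}=d^{-m/8}$. For large $d$, the pairwise correlations on $\mathcal V$ are at most $\tau_{\rm sq}^2/2$.

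A query on $(x,y)$ becomes a query $q$ on $(x',\xi)$ after averaging over $z$. Suppose $N$ vectors in $\mathcal V$ satisfy $\mathbf E_vq-\mathbf E_0q>\tau_{\rm sq}$. Summing over them and applying Cauchy–Schwarz gives
$$N^2\tau_{\rm sq}^2\le\mathbf E_0\Big(\sum_v(L_v-1)\Big)^2\le NJ+N^2\tau_{\rm sq}^2/2.$$
Counting both signs, $\mathbf E_0q$ is a valid answer for all but $4J/\tau_{\rm sq}^2$ vectors.

Fix the algorithm's randomness and answer its queries according to $\mathsf P_0$. Its output $h$ then does not depend on $v$. Append the query $\mathbf E_z[\ell_h]/(4S)$, which takes values in $[0,1]$. If there are at most $2^{d^{1/4}}+1$ queries, all answers are valid except for $\exp(O(d^{1/4}\log d))=o(|\mathcal V|)$ vectors. For every remaining $v$, (3) gives
$$\mathcal L(h)\ge S/3-4S\tau_{\rm sq}>S/6.$$
Averaging over the randomness, there is a $v$ on which the algorithm fails with probability $1-o(1)$. ∎

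**Consequences.** Theorem 1.2(1) is case (b). For Theorem 1.3(1), each class in the table contains one of the classes (a), (c), (d) with $E(\eta)\gtrsim\eta^\alpha/\log(1/\eta)$. Run the hypothetical learner with $\epsilon=\eta$, so that its loss is $O(\eta^{\alpha+\gamma})$. In the SQ model, take $m$ to be a large constant, then $\eta$ a small constant, and let $d\to\infty$. For general algorithms, take $\eta=d^{-K}$ with $K$ large. Both choices contradict Theorem 3.1.

## 4 Matching Algorithms

Section 4.1 reduces to smooth links and bounded labels. Section 4.2 proves Theorem 1.2(2). Section 4.3 proves the structural inequality behind Theorem 1.3(2), and Section 4.4 turns it into an algorithm.

### 4.1 Preprocessing

Let $\epsilon_0=(c\epsilon)^6$ for a small constant $c$, and let $\eta=\max\{\mathrm{OPT},\epsilon_0\}$. The algorithms do not need to know $\eta$. Let $\bar y$ be the projection of $y$ onto the ball of radius $\epsilon_0^{-1/2}$.

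To *regress* on a space with a known orthonormal basis of size $n_0$, we estimate each coefficient of $\bar y$ by an average over fresh samples. Each summand has second moment at most $1/\epsilon_0$. Thus $O(n_0/\epsilon_0^2)$ samples give the orthogonal projection $\Pi\bar y$ within squared error $\epsilon_0$, with any desired constant probability. After truncation at a polynomial level, these averages can also be obtained from statistical queries. We perform a constant number of regressions and condition on their success.

Both algorithms output the result of a regression, and every model under consideration has norm $O(1)$. Their loss is therefore $O(\mathrm{OPT})$ if $\mathrm{OPT}$ exceeds a constant. We may assume from now on that $\eta$ is small.

**Lemma 4.1.** Consider $\mathcal G_a$ or a class from Theorem 1.3 with $\alpha>0$. There is a model $f=\sigma(W\cdot)$, with admissible weights and a smooth link, such that $\|y-f\|^2+\|\bar y-f\|^2\lesssim\eta$. The link is $L$-Lipschitz for $L=\eta^{-2}$. It retains whichever of the following properties the class requires: being monotone, a gradient, $1$-Lipschitz or bounded, and having an $a$-strongly convex potential.

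*Proof.* Choose a model of loss at most $2\eta$, and convolve its link with $\mathcal N(0,\nu^2I)$ for $\nu=\eta^2$. Convolution preserves the listed properties. It changes a Lipschitz link by $O(\nu)$ pointwise.

A bounded link becomes $(1/\nu)$-Lipschitz. To bound the change, apply monotonicity to the points $p+u$ and $p\pm te_i$. For every $t>0$ this gives
$$|\sigma_i(p+u)-\sigma_i(p)|\le tA_i(p)+2|u|/t.$$
After optimizing $t$, the squared change in $\sigma_i(p)$ is $\lesssim\min\{1,\nu A_i(p)\}\le\sqrt{\nu A_i(p)}$. By Fact 2.1, its expectation at $p=Wx$ is $O(\sqrt\nu)=O(\eta)$.

Finally, projection onto a ball is nonexpansive. It moves $f$ by squared norm at most $\epsilon_0\mathbf E|f|^4\lesssim\eta$. ∎

Fix this $f$. Every regression output $p$ satisfies
$$\|p-\Pi f\|^2\lesssim\eta.\tag{4}$$

### 4.2 Lipschitz Gradient Links

*Proof of Theorem 1.2(2).* Regress on linear functions, obtaining $x\mapsto\widehat Cx$. Let $V$ be the row space of $\widehat C$, so $\dim V\le k$. Output the regression $h$ on polynomials of degree at most $\lceil1/\epsilon_0\rceil$ in $x_V$ and at most $m$ in $x^\perp$. This space has dimension $d^{O(m)}\mathrm{poly}(1/\epsilon)$.

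Write $H=\nabla\sigma(Wx)$, $\bar H=\mathbf EH$ and $B=WP_{V^\perp}$. Gaussian integration by parts gives $\mathbf E[f(x)x^\top]=\bar HW$. Since $\widehat CP_{V^\perp}=0$, (4) yields $\|\bar HB\|_F\lesssim\sqrt\eta$. Since $\bar H\succeq aI$, we also get $\|B\|_F\lesssim\min\{1,\sqrt\eta/a\}$.

The matrix $H$ is symmetric with $0\preceq H\preceq I$, so $H^2\preceq H$. Hence
$$\mathbf E\|HB\|_F^2\le\mathrm{tr}(B^\top\bar HB)\le\|B\|_F\|\bar HB\|_F\lesssim\min\{\sqrt\eta,\eta/a\}.$$
By (1), $\sum_{j>m}\|f^{[j]}\|^2\lesssim\Delta_m(\eta)$. Truncating the degree in $x_V$ costs $O(\epsilon_0)$. With (4), we obtain $\mathcal L(h)\lesssim\eta+\Delta_m(\eta)$. This is the claimed bound if $\eta=\mathrm{OPT}$, and it gives $\mathcal L(h)\le\epsilon$ if $\eta=\epsilon_0$. ∎

### 4.3 The Structural Result

The inequality $H^2\preceq H$ is unavailable when the Jacobian is asymmetric or large. The following proposition replaces it.

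**Proposition 4.2.** Let $f=\sigma(W\cdot)$ have a smooth monotone link, and let $V$ be any subspace. Suppose that $\|f^{[1]}\|^2+\|f^{[2]}\|^2\le\rho^2$ for some $\rho\in(0,1/2]$. Then
$$\|f-f^{[0]}\|^2\lesssim\rho^{2\alpha}\log^2(1/\rho)$$
in each of the following cases:

1. $\sigma$ is Lipschitz, and $\alpha=1/2$.
2. $\sigma$ is bounded, $W$ has orthonormal rows, and $\alpha=1/3$.
3. $\sigma$ is a bounded gradient link, $W$ has orthonormal rows, and $\alpha=1/2$.

We begin with a single slice.

**Lemma 4.3.** Let $\sigma$ be smooth, monotone, and either Lipschitz or bounded. Let $s\sim\mathcal N(0,I_q)$ with $q\le k$, and let $\|B\|_{\rm op}\le1$. Put $g(s)=\sigma(p+Bs)$ and $b=\mathbf E[Bs\cdot g(s)]$. Then $b\ge0$, and for every $i$ and $\rho\in(0,1/2]$,
$$\min_{\ell\text{ affine}}\mathbf E(g_i-\ell)^2\lesssim\log(1/\rho)\,\mathbf E\min\{1,\ A_i(p+Bs)(b+\rho)\}.$$

*Proof.* For a base point $s_0$, define
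$$R(s)=B(s-s_0)\cdot(g(s)-g(s_0))\ge0,\qquad\bar R=\mathbf E_sR(s).$$
For Gaussian $s_0$, the mean of $\bar R$ is $2b$, so $b\ge0$. By Markov's inequality, with probability at least $1/2$ we have both $|s_0|\le2\sqrt k$ and $\bar R\le8b$. Fix such an $s_0$, and put $A=A_i(p+Bs_0)$. We may assume $A,\bar R>0$, by increasing them slightly and passing to the limit.

For $t\ne0$, let
$$p_t=p+Bs_0+te_i,\qquad v_t=B^\top(g(s_0)-\sigma(p_t))/t.$$
Monotonicity at the points $p+Bs$ and $p_t$ says that
$$t\,(g_i(s)-\sigma_i(p_t))\le R(s)+t\,v_t\cdot(s-s_0).$$
Moreover, $|\sigma_i(p_t)-g_i(s_0)|\le A|t|$. Hence, for all $t,t'>0$ and all $s$,
$$v_{-t'}\cdot(s-s_0)-At'-\frac{R(s)}{t'}\ \le\ g_i(s)-g_i(s_0)\ \le\ v_t\cdot(s-s_0)+At+\frac{R(s)}t.\tag{5}$$

We next show that the slopes in (5) nearly agree. Let $\beta(t)=At+\bar R/t$. Because $|s_0|\le2\sqrt k$, every vector $w$ satisfies $\mathbf E(w\cdot(s-s_0))_+\gtrsim|w|$. Comparing the two ends of (5), taking positive parts and averaging over $s$ therefore gives
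$$|v_{-t'}-v_t|\lesssim\beta(t)+\beta(t').$$
Let $t_*$ minimize $\beta$, and put $v=v_{t_*}$. The last bound and the triangle inequality through $v_{-t_*}$ give $|v_{\pm t}-v|\lesssim\beta(t)$ for every $t>0$.

Set $\ell(s)=g_i(s_0)+v\cdot(s-s_0)$. By (5), for every $t>0$,
$$|g_i(s)-\ell(s)|\lesssim(1+|s|)\Big(At+\frac{R(s)+\bar R}t\Big).$$
The function $\ell$ does not depend on $t$, so we may optimize $t$ separately for each $s$. This yields
$$(g_i(s)-\ell(s))^2\lesssim(1+|s|)^2A\,(R(s)+\bar R).$$

For both kinds of link, $R(s)\lesssim(1+|s|)^2$. Splitting the expectation at $|s|^2=4\log(1/\rho)$ gives
$$\mathbf E(g_i-\ell)^2\lesssim\log(1/\rho)\,A\,(b+\rho).$$
The best affine approximation also has error at most $\mathrm{Var}(g_i)=O(1)$. Take the smaller of these bounds and average over the admissible $s_0$, which have probability at least $1/2$. ∎

*Proof of Proposition 4.2.* Let $U$ be the projection of the row space of $W$ onto $V^\perp$. Let $s\in\mathbb R^q$ be the coordinates of $x$ in an orthonormal basis of $U$. Then $q\le k$ and $f(x)=\sigma(Wx_V+Bs)$ with $\|B\|_{\rm op}\le1$. Define
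$$b(x)=\mathbf E[Bs\cdot f\mid x_V]=\mathbf E[Bs\cdot f^{[1]}\mid x_V],\qquad\tilde b=b+\rho.$$
Cauchy–Schwarz gives $\|\tilde b\|\lesssim\rho$. On each slice, the best affine approximation of $f$ is $f^{[0]}+f^{[1]}$. Lemma 4.3 therefore implies
$$\|f-f^{[0]}\|^2\lesssim\rho^2+\log(1/\rho)\sum_{i=1}^kI_i,\qquad I_i=\mathbf E\min\{1,A_i(Wx)\tilde b(x)\}.\tag{6}$$

*Case 1.* Here $A_i\le1$, so $I_i\lesssim\rho$.

*Case 2.* By Fact 2.1 and Chebyshev's inequality, for all $t,\theta>0$,
$$\Pr[A_i\tilde b>\theta]\le\Pr[A_i>t]+\Pr[\tilde b>\theta/t]\lesssim\frac1t+\frac{\rho^2t^2}{\theta^2}.$$
The choice $t=(\theta/\rho)^{2/3}$ makes this $O((\rho/\theta)^{2/3})$. Integrating over $\theta\in(0,1)$ gives $I_i\lesssim\rho^{2/3}$.

*Case 3.* For a gradient link, $b$ cannot concentrate on a thin strip. Indeed, integration by parts in $s$ gives
$$b=\mathbf E_s\big[(|s|^2-q)\,\psi(Wx_V+Bs)\big].$$
Differentiating in $x$, we find
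$$\nabla b=P_VW^\top\,\mathbf E\big[(|s|^2-q)f^{[2]}\mid x_V\big].$$
Hence $\|\nabla b\|\lesssim\rho$.

Let $w_i$ be the $i$th row of $W$, and write $x=x_0+tw_i$ with $x_0\perp w_i$. Then $Wx=Wx_0+te_i$. Fix $x_0$ and regard $A_i$ and $\tilde b$ as functions of $t$. Since $\tilde b$ is bounded,
$$\sup_t\tilde b(t)\phi(t)\le\int|(\tilde b\phi)'|\le\mathbf E_t\big[|\tilde b'|+|t|\tilde b\big]=:\kappa(x_0).$$
Cauchy–Schwarz gives $\mathbf E\kappa(x_0)\lesssim\rho$. By the layer-cake formula and Fact 2.1,
$$\int\min\{1,A_i\tilde b\}\,\phi\,dt\le\int\min\{\phi,\kappa A_i\}\,dt\le\int_0^\rho\mathrm{length}\{\phi>\theta\}\,d\theta+\int_\rho^1\frac{12\kappa}\theta\,d\theta.$$
The right side is $O((\rho+\kappa)\log(1/\rho))$. Averaging over $x_0$ gives $I_i\lesssim\rho\log(1/\rho)$.

In each case, substituting into (6) finishes the proof. ∎

### 4.4 Proof of Theorem 1.3(2)

> **Algorithm 1: Sliced Spectral Regression**
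>
> 1. Set $T=\lceil5k/\gamma\rceil$, $D=\lceil\epsilon_0^{-5}\rceil$ and $V_0=\{0\}$.
> 2. For $t=0,\dots,T-1$:
>    - Regress on the Hermite polynomials of degree at most $D$ along $V_t$ and degree $1$ or $2$ along $V_t^\perp$. Call the result $p_t$.
>    - Let $M_t$ be the matrix of the quadratic form $u\mapsto\|\partial_up_t\|^2$ on $V_t^\perp$.
>    - Let $v_t$ be a top unit eigenvector of $M_t$, and set $V_{t+1}=V_t+\mathbb Rv_t$.
> 3. Output the regression $h$ on polynomials of degree at most $D$ in $x_{V_T}$.

If $d\le T$, we run only the last step, with $V_T=\mathbb R^d$, and obtain loss $O(\eta)$. Assume $d>T$. Every regression has dimension at most $d^2\,\mathrm{poly}(1/\epsilon)$, and $M_t$ is computed from the coefficients of $p_t$. This gives the stated sample and time bounds.

**Some round has a small top eigenvalue.** Let $\theta_t$ be the top eigenvalue of $M_t$. Let $p_t^*$ be the projection of $f$ onto the regression space of round $t$. For $u\in V_t^\perp$, Section 2.2 and (4) give
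$$\|\partial_up_t^*\|\le\|\partial_uf\|\le L|Wu|,\qquad\|\partial_u(p_t-p_t^*)\|^2\le2|u|^2\|p_t-p_t^*\|^2\lesssim\eta|u|^2.\tag{7}$$
Let $K_t$ be the compression of $I+(L^2/\eta)W^\top W$ to $V_t^\perp$. By (7),
$$\theta_t(u\cdot v_t)^2\le u^\top M_tu\lesssim\eta\,u^\top K_tu.$$
Take $u=K_t^{-1}v_t$. Cramer's rule then gives
$$\theta_t\lesssim\frac\eta{v_t^\top K_t^{-1}v_t}=\eta\,\frac{\det K_t}{\det K_{t+1}}.$$
We have $\det K_0\le(2\eta^{-5})^k$ and $\det K_T\ge1$. Hence some round satisfies
$$\theta_t\lesssim\eta\,(2\eta^{-5})^{k/T}\lesssim\eta^{1-\gamma}.$$

**That round has a good subspace.** Fix this $t$ and expand $f$ along $V=V_t$. The function $p_t^*$ has conditional mean zero given $x_V$. It depends on $x^\perp$ through at most $k$ directions. Thus (1) and (7) give $\|p_t^*\|^2\lesssim\theta_t+\eta$.

Degrees above $D$ along $V$ contribute at most $kL^2/D\lesssim\eta$. Therefore
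$$\|f^{[1]}\|^2+\|f^{[2]}\|^2\lesssim\eta^{1-\gamma}.$$
Since $V_t\subseteq V_T$, Proposition 4.2 yields
$$\big\|f-\mathbf E[f\mid x_{V_T}]\big\|^2\le\|f-f^{[0]}\|^2\lesssim\eta^{\alpha(1-\gamma)}\log^2(1/\eta)\lesssim\eta^{\alpha-\gamma}.$$

The final degree truncation, the regression error (4) and the label noise each contribute $O(\eta)$. Hence $\mathcal L(h)\lesssim\eta^{\alpha-\gamma}$. This is the claimed bound if $\eta=\mathrm{OPT}$. If $\eta=\epsilon_0$, it gives $\mathcal L(h)\le\epsilon$, because $\alpha-\gamma\ge1/6$. ∎

## 5 Conclusions and Future Directions

The constant-factor guarantee for monotone SIMs depends on the output being scalar. With two outputs, a monotone link can carry a hard function whose only low-degree trace is much cheaper to erase than the function itself. The optimal exponent of $\mathrm{OPT}$ then drops to the values in Theorem 1.3, and it stays there for every fixed number of outputs.

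Three questions remain open. The first is whether the slack $\gamma$ in Theorem 1.3(2) can be removed in polynomial time, as Theorem 1.2 does for Lipschitz gradient links. The second is whether the exponents for bounded links remain attainable under the $(2+\zeta)$-moment condition of [WZDD25], to which our lower bounds already apply. The third is to find a structural condition on coupled vector-valued links that restores a constant factor.

## Appendix

## A Proof of Lemma 3.2

All constants in this appendix are absolute. Let $\mathcal E_j=\{p(t)e^{-t^2/2}:\deg p\le j\}$. The derivatives of the functions in $\mathcal E_{m-1}$ span the same space as $\mathrm{he}_1\phi,\dots,\mathrm{he}_m\phi$. Choose a real basis $F_1,\dots,F_m$ of $\mathcal E_{m-1}$ whose derivatives are orthonormal in $L_2(dt)$. Write $F=(F_1,\dots,F_m)$ and $\kappa=2\pi/\omega_0\le1$.

We will construct a diffeomorphism $\Theta$ of $\mathbb R$, close to the identity, such that
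$$\sum_{j\in\mathbb Z}F(\Theta(t+j\kappa))\quad\text{does not depend on }t.\tag{8}$$
Given $\Theta$, put $\vartheta=\omega_0\Theta^{-1}$. For every bounded measurable $2\pi$-periodic $g$,
$$\int g(\vartheta(s))F'(s)\,ds=\int_0^\kappa g(\omega_0t)\,\frac d{dt}\sum_jF(\Theta(t+j\kappa))\,dt=0.$$
This is the required moment condition.

**Bounds in the complex plane.** Let $H_j$ be the Hermite polynomials with generating function $e^{2\zeta w-w^2}$. Cauchy's estimate on the circle $|w|=\sqrt j$ gives
$$\frac{|H_j(\zeta)|}{\sqrt{j!}}\le e^{2|\zeta|\sqrt j+j}\le e^{5j+|\zeta|^2/4}.$$
Expanding in Hermite functions, every $G\in\mathcal E_{m+1}$ therefore satisfies
$$|G(t+iu)|\le e^{O(m)}\|G\|_{L_2(dt)}\,e^{-t^2/4+u^2}.$$
This applies to each $F_l'$. It also applies to each $F_l''$, whose norm is $O(\sqrt m)$ by the recurrence for derivatives of Hermite functions. Integrating the bound on $F'$ horizontally from $\pm\infty$ bounds $F$. Thus, for some $K=e^{O(m)}$ with $K\ge1$,
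$$(|F|+|F'|+|F''|)(t+iu)\le Ke^{-t^2/4+u^2}.\tag{9}$$
Shifting the contour shows that the Fourier transforms of $F$ and of $F'F'^\top$ have norm $O(K^2e^{-\theta^2/8})$ at frequency $\theta$.

**The fixed-point equation.** Let $t$ be complex with $|\mathrm{Im}\,t|\le1$, and put $t_j=t+j\kappa$. For $w\in\mathbb C^m$ with $|w|\le1/(eK)$, define
$$\Phi(t,w)=\kappa\sum_{j\in\mathbb Z}F\big(t_j+w^\top F'(t_j)\big)-\int_{\mathbb R}F.$$
By (9), each displacement $w^\top F'(t_j)$ has modulus at most $1$, and the sum converges locally uniformly. So $\Phi$ is holomorphic in the interior of this domain and $\kappa$-periodic in $t$.

Poisson summation and the identity $\int F'F'^\top=I$ give
$$|\Phi(t,0)|+\|D_w\Phi(t,0)-I\|_{\rm op}\lesssim K^2\sum_{l\ge1}e^{-l^2\omega_0^2/8+l\omega_0}.$$
Since $\omega_0\ge16$, the left side is at most some $\varepsilon=O(K^2e^{-\omega_0^2/16})$. By (9) again,
$$\|D_w\Phi(t,w)-D_w\Phi(t,0)\|_{\rm op}\lesssim K|w|\,\kappa\sum_j|F'(t_j)|^2\lesssim K^3|w|.$$

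Choose $C_0$ so large that $\omega_0K^3\varepsilon$ is below a small absolute constant for all $m\ge1$. Then $w\mapsto w-\Phi(t,w)$ is a $1/2$-contraction of the ball $|w|\le2\varepsilon$ into itself. Its fixed point $w(t)$ is the uniform limit of the iterates starting from $0$. Hence $w(t)$ is holomorphic in the open strip, $\kappa$-periodic, and real for real $t$.

**The phase.** Set $\Theta(t)=t+w(t)^\top F'(t)$. The periodicity of $w$ and the equation $\Phi(t,w(t))=0$ give (8).

On the strip, $|\Theta(t)-t|\le2eK\varepsilon$. By Cauchy's estimates and the choice of $C_0$, the function $\Theta(t)-t$ and its first two derivatives are at most $1/(100\omega_0)$ in absolute value on the real line. Thus $\Theta$ is an increasing diffeomorphism, and $\vartheta=\omega_0\Theta^{-1}$ satisfies
$$|\vartheta(s)-\omega_0s|\le\frac1{100},\qquad|\vartheta'|\le2\omega_0,\qquad|\vartheta''|\le1.$$
In particular, $\vartheta$ is a $2\omega_0$-phase. ∎
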